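\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\med}{\operatorname{med}}

\title[Noisy tree models on continuous state spaces]{Identifiability of Noisy Tree Models on Continuous State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A tree model with finitely many states can be recovered from noisy data, up to exchanging leaves with their neighbours, whenever the transition matrices and the unknown noise channels are invertible. We determine what remains of this result for continuous variables, with invertibility replaced by injectivity. For a typical smooth tree distribution on the torus corrupted by additive noise, we find the exact set of trees that can explain the data. This set depends on the smoothness of the noise and not on its size. Laplace or contamination noise of any level leaves only the usual ambiguity, and consistent estimation is possible. Under Gaussian noise, however small, the data are exactly an injectively corrupted tree distribution on every tree. The main tool is that the parametrization of a smooth latent tree model is open and onto, whatever the tree.
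\end{abstract}

\maketitle

\section{Introduction}

The structure of a tree model can be identified without parametric assumptions, because the argument of Chow and Liu \cite{CL} uses only mutual informations. The problem is harder when each variable is observed through its own unknown noise. For Gaussian and for binary data, the true tree $T^*$ can then be recovered up to a class $[T^*]$ whose members differ by exchanging leaves with their neighbours \cite{KHC,KSC}.

Casanellas, Garrote-L\'opez and Zwiernik \cite{CGZ} set out to find the most general setting in which such recovery is possible. They observed that the noisy data follow a latent tree model. Chang's theorem \cite{Chang} then identifies $[T^*]$ for any finite number of states and arbitrary channels, provided that all transition matrices are invertible. They also covered the linear models of \cite{ACHKSZ}. Later work treats symmetric noise \cite{KBSC} and Gaussian graphs with cycles \cite{Zahin}. General alphabets are allowed in \cite{NKS}, under the condition that the noise preserves the relevant order of the mutual informations. Song, Liu, Parikh and Xing \cite{SLPX} allow continuous observations with finitely many hidden states, and they point to the difficulty of defining an additive distance nonparametrically.

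We study the problem when the hidden variables are continuous and their dependence is nonlinear. Invertibility of a matrix then becomes injectivity of a conditional expectation operator, also known as completeness. We call a tree compatible with the data if it carries an injective model with the observed distribution (Definition~\ref{def:regular}).

Our main result, Theorem~\ref{th:main}, finds all compatible trees. Let the signal have a smooth positive density on the torus that is Markov on $T^*$. Add to each variable a noise that is either ordinary smooth, like the Laplace law, or has a smooth density, like the Gaussian law. As in \cite{CGZ}, the observer knows nothing about the form of the noise. \emph{For a typical signal, a tree is compatible with the data if and only if it splits the variables as $T^*$ does at every inner vertex with ordinary smooth noise.} Thus Laplace noise of any variance leaves $[T^*]$ identifiable, whereas Gaussian noise of any variance makes every tree compatible. In deconvolution the distinction between these two types of noise governs the rate of convergence \cite{Fan}. Here it decides identifiability.

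Both halves of the proof give more general results. Theorem~\ref{th:bridge} identifies $[T^*]$ on arbitrary state spaces under a range condition, which holds for finite state spaces, for linear models, and for every signal under contamination noise. Theorems~\ref{th:open} and~\ref{th:free} show that a smooth positive density satisfying an explicit condition, which we call freeness, is compatible with all trees. It follows that Chang's theorem on the topology has no analogue for continuous variables, that no generic assumption on smooth transitions restores it, and that the log-det distance has no nonparametric counterpart.

The negative results are proved for variables on the circle, and ``typical'' is meant in the sense of Baire category. Example~\ref{ex:explicit} gives explicit real analytic instances on every tree. The competing models have smooth positive channels, which need not be additive. Knowing in advance that the noise is additive leads to a different problem; see \cite{GLL}.

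Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:bridge} contains the positive results and Section~\ref{sec:smooth} studies smooth latent tree models. The two are combined in Section~\ref{sec:identify}, and Section~\ref{sec:learn} gives a consistent estimator. We keep the notation of \cite{CGZ} for trees:
\begin{enumerate}
\item[$T^*$] the tree of the signal, on the vertex set $V=\{1,\dots,d\}$, $d\ge3$;
\item[$T$] a latent tree, that is, a tree whose leaves are labelled by $V$;
\item[$T^e$] the latent tree formed by attaching a leaf to each vertex of $T^*$, and likewise $S^e$ for another tree $S$ on $V$;
\item[$\overline T$] the tree $T$ with its nodes of degree two suppressed.
\end{enumerate}

\section{Problem formulation}\label{sec:problem}

\subsection{Latent tree models}

Nodes that are not leaves are called inner. The \emph{branches} at a node $a$ of $T$ are the components of $T-a$. The branches at an inner node partition the leaves, and we say that $T$ \emph{displays} this partition. The \emph{median} $\med(u,v,w)$ of three leaves is the node at which they lie in three different branches.

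A \emph{Markov process} on $T$ is a family of random variables $Z_a$, with values in standard Borel spaces, such that the branches at each node $a$ are independent given $Z_a$. Define
$$
P_{ab}:L^2(Z_b)\to L^2(Z_a),\qquad P_{ab}f=\E[f(Z_b)\mid Z_a].
$$
Then $P_{ab}=P_{ac}P_{cb}$ whenever $c$ lies on the path from $a$ to $b$.

\begin{defn}\label{def:regular}
A Markov process on $T$ is \emph{regular} if the following hold.
\begin{enumerate}
\item[(C1)] For each edge $ab$, the operators $P_{ab}$ and $P_{ba}$ are injective.
\item[(C2)] For each edge $ab$ between inner nodes, no non-constant function of $Z_a$ is almost surely equal to a function of $Z_b$.
\end{enumerate}
The tree $T$ is \emph{compatible} with a random vector $Y=(Y_1,\dots,Y_d)$, or with its distribution, if this is the leaf distribution of a regular Markov process on $T$.
\end{defn}

These conditions correspond to assumption (A2) of \cite{CGZ}. Condition (C2) holds whenever $(Z_a,Z_b)$ has a positive density with respect to a product measure. In a regular process every $P_{ab}$ is injective, and so it maps non-constant functions to non-constant functions. Since conditional expectation is an orthogonal projection, (C2) gives
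\begin{equation}\label{eq:contract}
\|P_{ab}f\|_{L^2}<\|f\|_{L^2}\qquad\text{for inner nodes $a\ne b$ and non-constant $f$.}
\end{equation}
In particular, if $T$ is compatible with $Y$ then so is $\overline T$.

\subsection{Noisy tree distributions}

Let the signal $X=(X_1,\dots,X_d)$ be Markov on $T^*$. We observe $X^e$, whose coordinates are independent given $X$, with the law of $X_i^e$ depending only on $X_i$. Then $(X,X^e)$ is a Markov process on $T^e$ with leaf vector $X^e$. The class $[T^*]$ consists of the trees $S$ on $V$ with $\overline{S^e}=\overline{T^e}$. It is described in terms of leaf exchanges in \cite[Proposition~4.3]{CGZ}.

For an inner vertex $u$ of $T^*$, let $\Pi_u$ be the partition of $V$ into $\{u\}$ and the components of $T^*-u$. This is the partition that $T^e$ displays at $u$.

Let $O$ be a set of inner vertices of $T^*$. Cutting $T^*$ at these vertices divides its edges into subtrees, which we call \emph{blocks}. Each $u\in O$ is a leaf of every block that contains it, and each other vertex lies in a single block. We write $V_B$ for the vertex set of a block $B$.

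\begin{lem}\label{lem:blocks}
A latent tree $T$ without nodes of degree two displays $\Pi_u$ for all $u\in O$ if and only if it arises as follows. For each block $B$ choose a tree $T_B$ with leaf set $V_B$ and no nodes of degree two. For each $u\in O$, merge the leaves labelled $u$ into one node $z_u$, and attach to it a new leaf $u$.
\end{lem}

\begin{proof}
Such a tree displays $\Pi_u$ at $z_u$. We prove the converse by induction on $|O|$, the case $O=\emptyset$ being trivial. For $u\in O$ let $z_u$ be the node displaying $\Pi_u$. It is the neighbour of the leaf $u$, because $\{u\}$ is a part of $\Pi_u$.

Fix $u\in O$ and a component $C$ of $T^*-u$. Let $T_C$ consist of the branch at $z_u$ with leaves $C$, together with $z_u$, regarded as a leaf labelled $u$. If $u'\in O\cap C$ then $|C|\geq2$, so $z_{u'}$ is an inner node of $T_C$. There it displays the restriction of $\Pi_{u'}$ to $C\cup\{u\}$. This is the partition associated with $u'$ in the subtree of $T^*$ on $C\cup\{u\}$. Apply the induction hypothesis to this subtree, the set $O\cap C$ and the tree $T_C$, for each $C$.
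\end{proof}

If $O$ contains all inner vertices, then each block is an edge and the lemma gives $T=\overline{T^e}$.

\section{Bridge equations}\label{sec:bridge}

In this section the state spaces are arbitrary. In place of determinants we use equations of the form
\begin{equation}\label{eq:bridge}
\E[\,f(Y_v)-g(Y_u)\mid Y_w\,]=0,
\end{equation}
where $u,v,w$ are distinct leaves and $f,g$ are square integrable. They are known as bridge equations in proximal causal inference \cite{MGT}. For a single hidden variable, the ``if'' part of the next lemma is the generalized tetrad constraint of Ying, Zhang, Luo and Miao \cite{YZLM}.

\begin{lem}\label{lem:median}
Let $T$ be compatible with $Y$, and suppose that \eqref{eq:bridge} holds with $f$ non-constant. Then it holds with $w$ replaced by a leaf $w'\neq u,v$ if and only if $\med(u,v,w')=\med(u,v,w)$.
\end{lem}

\begin{proof}
Let $a=\med(u,v,w)$. The left side of \eqref{eq:bridge} is $P_{wa}(P_{av}f-P_{au}g)$. Hence \eqref{eq:bridge} is equivalent to $P_{av}f=P_{au}g$, which depends on $w$ only through $a$.

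Suppose that this equality holds at two different inner nodes $a,b$ of the path from $u$ to $v$, with $a$ closer to $u$. Call the common values $h_a$ and $h_b$. Then $h_a=P_{ab}P_{bv}f=P_{ab}h_b$ and $h_b=P_{ba}P_{au}g=P_{ba}h_a$. As $h_b$ is non-constant, \eqref{eq:contract} gives $\|h_b\|_{L^2}\le\|h_a\|_{L^2}<\|h_b\|_{L^2}$, a contradiction.
\end{proof}

Let $\Pi$ be a partition of $V$ into $\{u\}$ and at least two other parts. We say that $Y$ \emph{certifies} $\Pi$ if for each $v\ne u$ there are $f,g$, with $f$ non-constant, such that \eqref{eq:bridge} holds exactly for those $w\ne u,v$ that lie outside the part of $v$. This property depends only on the bivariate marginals of $Y$.

\begin{prop}\label{prop:certify}
If $Y$ certifies $\Pi$, then every tree compatible with $Y$ displays $\Pi$.
\end{prop}

\begin{proof}
Join $v,w\in V\setminus\{u\}$ when they lie in different parts. The resulting graph is connected. By Lemma~\ref{lem:median}, $\med(u,v,w)$ is the same for all its edges $vw$ at a given $v$. It is therefore the same node $z$ for all edges. So leaves in different parts lie in different branches at $z$.

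If $v\neq w'$ lie in the same part, the lemma gives $\med(u,v,w')\ne z$. Neither lies in the branch of $u$, so they lie in the same branch at $z$.
\end{proof}

For an inner vertex $u$ of $T^*$, consider the following range condition.
\begin{enumerate}
\item[(R$_u$)] For each $v\ne u$ there are square integrable $f,g$, with $f$ non-constant, such that $\E[f(X_v^e)\mid X_u]=\E[g(X_u^e)\mid X_u]$.
\end{enumerate}

\begin{thm}\label{th:bridge}
Let $(X,X^e)$ be regular. If {\rm(R$_u$)} holds, then every tree compatible with $X^e$ displays $\Pi_u$. If it holds for all inner vertices $u$, then every compatible tree $T$ satisfies $\overline T=\overline{T^e}$, and so $[T^*]$ is identifiable.
\end{thm}

\begin{proof}
In $T^e$, the median of the leaves labelled $u,v,w$ is the node carrying $X_u$ exactly when $v$ and $w$ lie in different components of $T^*-u$. For each $v$ there is such a $w$, and for it (R$_u$) implies \eqref{eq:bridge}. By Lemma~\ref{lem:median}, $X^e$ certifies $\Pi_u$. Now apply Proposition~\ref{prop:certify} and Lemma~\ref{lem:blocks}.
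\end{proof}

\begin{ex}
Condition (R$_u$) holds if every bounded function $h(X_u)$ has a square integrable unbiased estimator $g(X_u^e)$. This is the case for an invertible channel on a finite set. It is also the case, on any state space, if $X_u$ is replaced with probability $q<1$ by an independent draw from a law $\mu$: take $g=(h-q\int h\,d\mu)/(1-q)$. Finally, if the regressions along the edges of $T^e$ are invertible affine maps in both directions, then (R$_u$) holds with affine $f$ and $g$.
\end{ex}

\section{Smooth latent tree models}\label{sec:smooth}

\subsection{The parametrization}

Let $\T=\R/2\pi\Z$, with Lebesgue measure normalized to have mass one. The topology of the space $C^\infty(\T^j)$ of real smooth functions is given by the increasing norms
$$
\|F\|_k=\sum_{n\in\Z^j}(1+|n|)^k\,|\hat F(n)|,\qquad k=0,1,2,\dots,
$$
where $|n|=\sum_i|n_i|$. They dominate the supremum norm, are submultiplicative, and do not increase when a variable is integrated out. We write $F[f]_w$ for the integral of $F$ against $f\in C^\infty(\T)$ in the variable indexed by $w$. A \emph{basis function} is a product of functions $1,\cos nx,\sin nx$ with $n\geq1$, one factor for each variable.

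Let $F^{(L)}$ be the Fourier series of $F$ truncated at degree $L$ in each variable. Then $\|F-F^{(L)}\|_k$ is \emph{rapidly decreasing} in $L$, meaning that it is $O(L^{-s})$ for every $s$. A set is \emph{residual} if it contains a countable intersection of dense open sets. A property is \emph{typical} if it holds on a residual set.

Fix a latent tree $T$ with $d\geq 3$ leaves, edge set $E$ and $N=|E|$. Nodes of degree two are allowed. For potentials $\phi\in\Theta_T:=C^\infty(\T^2)^E$, put $\|\phi\|_k=\max_e\|\phi_e\|_k$ and
$$
\pi_T(\phi)(x_1,\dots,x_d)=\int\prod_{ab\in E}\phi_{ab}(x_a,x_b)\prod_{a\text{ inner}}dx_a .
$$
The map $\pi=\pi_T$ is multilinear and $\|\pi(\phi)\|_k\le\prod_e\|\phi_e\|_k$. It is thus Lipschitz on bounded sets for each of the norms.

Let $\Theta_T^+$ and $C_+^\infty(\T^d)$ be the open subsets of strictly positive elements. After normalization, $\phi\in\Theta_T^+$ defines a Markov process on $T$ with leaf density $\pi(\phi)$.

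\subsection{Exact corrections}

We shall change $\pi(\phi)$ by a prescribed function by adding small, rapidly oscillating terms to the potentials. The idea of such corrections goes back to Nash \cite{Nash}. The frequencies are chosen greedily, as for Sidon sets.

\begin{lem}\label{lem:freq}
For each $D\ge2$ there are integers $1\le n_j(m)\le C_Dm^D$, for $1\le j\le D$ and $m\geq1$, such that the functions $\omega_{j,m}(x)=2^{1-1/D}\cos(n_j(m)x)$ satisfy
$$
\int\prod_{j\in J}\omega_{j,m_j}(x)\,dx=
\begin{cases}1&\text{if $|J|=D$ and $m_1=\dots=m_D$,}\\ 0&\text{otherwise,}\end{cases}
$$
for all non-empty $J\subseteq\{1,\dots,D\}$ and all labels $m_j\geq 1$.
\end{lem}

\begin{proof}
We put $n_D(m)=n_1(m)+\dots+n_{D-1}(m)$. Expanding the cosines into exponentials, we see that it suffices to avoid all relations $\sum_{j\in J}\pm n_j(m_j)=0$ other than these and their negatives.

Choose $(n_1(m),\dots,n_{D-1}(m))\in\{1,\dots,R\}^{D-1}$ successively, where $R=(2m+1)^D+1$. Fewer than $R$ forbidden relations have largest label $m$. Each is an affine equation with non-zero linear part in the $D-1$ unknowns, so it excludes at most $R^{D-2}$ points. Some point remains.
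\end{proof}

We use these functions in the rescaled form $\omega_{j,m}(\Lambda x)$ with $\Lambda$ a positive integer. In the second case of the lemma, all frequencies of the product are then non-zero multiples of $\Lambda$.

\begin{prop}\label{prop:correct}
For each $k$ there are $K\geq k$ and $C$, depending only on $k$ and $T$, with the following property. Let $L\ge1$ be an integer, $w$ a leaf with incident edge $e_w$, $F\in C^\infty(\T^d)$ and $f\in C^\infty(\T)$. Then there is $\psi\in\Theta_T$, whose frequencies in the inner variables all exceed $L$ in absolute value, such that
\begin{enumerate}
\item[(a)] $\pi(\phi+\psi)=\pi(\phi)+F$ for every $\phi\in\Theta_T$ whose potentials have degree at most $L$ in the inner variables;
\item[(b)] $\|\psi\|_k\le CL^{2k}\big(\|F\|_K+\|F[f]_w\|_K\big)^{1/N}$;
\item[(c)] $\|\psi_{e_w}[f]_w\|_k\le CL^{2k}\,\|F[f]_w\|_K^{1/N}$.
\end{enumerate}
\end{prop}

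\begin{proof}
List the basis functions in the leaf variables other than $x_w$ as $b_m=\prod_{i\ne w}b_{i,m}(x_i)$, $m\geq1$, in order of non-decreasing total frequency $r_m$. Then $1+r_m\le m\le(1+r_m)^{2d}$. Write $F=\sum_mF_m(x_w)b_m$ and $t_m=\int F_mf$, so that $F[f]_w=\sum_mt_mb_m$. We have $|\hat F_m(l)|\le\sum_{|n|=r_m}|\hat F(l,n)|$, and a similar bound for $t_m$. Hence, for all $j$ and $s$,
\begin{equation}\label{eq:decay}
\|F_m\|_j\le m^{-s}\|F\|_{j+2ds},\qquad |t_m|\le m^{-s}\|F[f]_w\|_{2ds}.
\end{equation}

Put $\delta_m=(\|F_m\|_0+|t_m|)^{1/N}$ and discard the labels with $\delta_m=0$. Let $\Lambda=NL$. At an inner node $a$ with incident edges $e_1,\dots,e_D$, let $\chi_{a,e_j,m}(x)=\omega_{j,m}(\Lambda x)$. At a leaf $i\ne w$ let $\chi_{i,e,m}=b_{i,m}$, and let $\chi_{w,e_w,m}=\delta_m^{-N}F_m$. For $e=ab$ define
$$
\psi_e(x_a,x_b)=\sum_m\delta_m\,\chi_{a,e,m}(x_a)\,\chi_{b,e,m}(x_b).
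$$

For $a\ne w$ we have $\|\chi_{a,e,m}\|_j\le C_j(Lm^N)^j$. H\"older's inequality gives $\|F_m\|_j\le\|F_m\|_0^{1-1/N}\|F_m\|_{jN}^{1/N}$, and so $\delta_m\|\chi_{w,e_w,m}\|_j\le\|F_m\|_{jN}^{1/N}$. Thus the $m$th term of each $\psi_e$ has $j$-norm at most
$$
C_j'\,(Lm^N)^{2j}\big(\|F_m\|_{jN}+|t_m|\big)^{1/N}.
$$
By \eqref{eq:decay} with $s=N(2jN+2)$, these bounds are summable for every $j$. So $\psi$ is smooth, and the case $j=k$ gives (b). The same estimate gives (c), since
$$
\psi_{e_w}[f]_w=\sum_m\delta_m^{1-N}t_m\,\chi_{a,e_w,m}
\qquad\text{and}\qquad \delta_m^{1-N}|t_m|\le|t_m|^{1/N},
$$
where $a$ is the neighbour of $w$.

To prove (a), expand $\pi(\phi+\psi)$ according to the set $A\subseteq E$ of edges on which $\psi$ is used, and according to their labels. The expansion converges absolutely, and $A=\emptyset$ contributes $\pi(\phi)$.

If $A\ne\emptyset,E$, then some inner node $a$ meets both $A$ and its complement. As functions of $x_a$, the factors from $A$ have a product whose frequencies are non-zero multiples of $\Lambda$. The other factors have a product of degree less than $\Lambda$. The integral over $x_a$ is zero.

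If $A=E$, Lemma~\ref{lem:freq} forces the labels to agree at each inner node, and hence on all edges. The contribution is $\sum_m\delta_m^N\cdot\delta_m^{-N}F_mb_m=F$.
\end{proof}

\begin{thm}\label{th:open}
For every latent tree $T$, the map $\pi_T:\Theta_T^+\to C^\infty_+(\T^d)$ is open and onto.
\end{thm}

\begin{proof}
Fix $\phi\in\Theta_T^+$, $k$ and $\varepsilon>0$. Given $p'$, apply Proposition~\ref{prop:correct} with $F=p'-\pi(\phi^{(L)})$ and $f=0$. Then $\pi(\phi^{(L)}+\psi)=p'$. The norm $\|F\|_K$ is at most $\|p'-\pi(\phi)\|_K$ plus a rapidly decreasing function of $L$. Take first $L$ large and then $\|p'-\pi(\phi)\|_K$ small. By (b), $\phi^{(L)}+\psi$ is positive and within $\varepsilon$ of $\phi$ in the $k$-norm. So $\pi$ is open.

Now let $p\in C_+^\infty(\T^d)$. We first represent $p^{(M)}$ for large $M$. Let $\sigma_n$ be $1/n$ plus $1-1/n$ times the Fej\'er kernel with coefficients $(1-|l|/n)_+$. Then $\sigma_n\ge1/n$, its coefficients vanish for $|l|\ge n$, and $0\le1-\hat\sigma_n(l)\le(1+|l|)/n$. Put
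$$
n=M^2,\qquad n'=(2n)^d,\qquad \alpha=(1,2n,\dots,(2n)^{d-1}).
$$
Give the edge from an inner node $a$ to a leaf $i$ the potential $\sigma_n(x_i-\alpha_ix_a)$. Give an edge between inner nodes $a,b$ the potential $\sigma_{n'}(x_a-x_b)$. Finally, multiply one potential at an inner node $\rho$ by a function $h(x_\rho)$, and call the result $\phi$.

Integrating from the leaves towards $\rho$ shows that the Fourier coefficient of $\pi(\phi)$ at $l\in\Z^d$ is $\lambda_l\,\hat h(\alpha\cdot l)$. Here $\lambda_l$ is the product of the $\hat\sigma_n(l_i)$ and of one factor $\hat\sigma_{n'}(\sum_{i\in I}\alpha_il_i)$ for each edge between inner nodes, $I$ being the set of leaves that this edge separates from $\rho$. So $\lambda_l=\lambda_{-l}$, and $\lambda_l=0$ outside the box $\max_i|l_i|<n$, on which $l\mapsto\alpha\cdot l$ is injective. Also $\lambda_l=1-O(1/M)$ uniformly for $\max_i|l_i|\le M$. Choose
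$$
h(x)=\sum_{\max_i|l_i|\le M}\lambda_l^{-1}\hat p(l)\exp(\mathrm{i}(\alpha\cdot l)x).
$$
Then $\pi(\phi)=p^{(M)}$, and $h(x)-p(\alpha_1x,\dots,\alpha_dx)\to0$ uniformly as $M\to\infty$. For large $M$ the potentials are therefore trigonometric polynomials bounded below by $cM^{-2d}$, with $c>0$ independent of $M$.

Apply Proposition~\ref{prop:correct} with $k=0$, $f=0$, $F=p-p^{(M)}$ and $L$ the degree of $\phi$. By (b), $\|\psi\|_0$ is rapidly decreasing in $M$. For large $M$ we get $\phi+\psi\in\Theta_T^+$ and $\pi(\phi+\psi)=p$.
\end{proof}

It follows that no typical property of smooth potentials can identify the tree. The argument is the Kuratowski--Ulam theorem for open maps; see the appendix of \cite{MT}.

\begin{cor}\label{cor:generic}
For each latent tree $T$, let $\cG_T\subseteq\Theta_T^+$ be residual. Then for each $T$ and typical $\phi\in\Theta_T^+$, we have $\pi_T(\phi)\in\pi_{T'}(\cG_{T'})$ for all latent trees $T'$.
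\end{cor}

\begin{proof}
Let $\cG_T\supseteq\bigcap_jU_j$ with $U_j$ open and dense, and let $(W_l)$ be a countable base of $\Theta_T^+$. The set $\pi(W_l\cap U_j)$ is open and dense in $\pi(W_l)$, so the difference of the two is nowhere dense. If $p$ avoids all these differences, then each $U_j$ is dense in the non-empty fibre of $p$. By Baire's theorem the fibre meets $\cG_T$. Hence $\pi_T(\cG_T)$ is residual, and so is the intersection of these sets over the countably many trees. Its preimage under a continuous open map is residual.
\end{proof}

\subsection{Free densities}

Corollary~\ref{cor:generic} does not apply when the noise channels are fixed. For that we need a criterion that can be checked on a given density.

\begin{defn}
A function $F\in C^\infty(\T^j)$, $j\ge2$, is \emph{free} if, for each variable $w$, the space $\{F[f]_w:f\in C^\infty(\T)\}$ is dense in $C^\infty(\T^{j-1})$.
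\end{defn}

Equivalently, $F$ lies in all of the countably many open sets
\begin{equation}\label{eq:U}
U(w,g,k)=\{F:\ \|F[f]_w-g\|_k<1/k\text{ for some }f\},
\end{equation}
where $g$ is a basis function and $k\geq1$. These sets decrease with $k$.

If $Y$ has a free density, then no non-zero square integrable function of the remaining coordinates has conditional mean zero given $Y_w$. In particular \eqref{eq:bridge} has only constant solutions.

Positive free potentials define a regular process. Indeed, the density of an edge $ab$ is $\phi_{ab}$ times positive smooth functions of $x_a$ and of $x_b$. Freeness gives (C1) and positivity gives (C2).

\begin{thm}\label{th:free}
Let $p\in C_+^\infty(\T^d)$ be free. For every latent tree $T$ there are positive free potentials $\phi$ with $\pi_T(\phi)=p$. In particular, a positive free density is compatible with every tree.
\end{thm}

\begin{proof}
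The fibre $\mathcal F=\{\phi\in\Theta_T^+:\pi(\phi)=p\}$ is non-empty by Theorem~\ref{th:open}. It is open in a closed subset of a Fr\'echet space, so it is a Baire space. Fix an edge $e=uv$, with its ends in either order, and a basis function $g(x_u)$. It suffices to show that the condition $\phi_e\in U(v,g,k)$ is dense in $\mathcal F$ for every $k$. As we are free to increase $k$, it is enough to approximate a given $\phi\in\mathcal F$ in the $k$-norm. Close approximations are automatically positive. Let $K$ be as in Proposition~\ref{prop:correct}, and let $L\geq\deg g$ tend to infinity.

Suppose first that $v$ is an inner node. Put $n=NL$, and obtain $\tilde\phi$ from $\phi^{(L)}$ by adding $n^{-k-1}g(x_u)\cos(nx_v)$ to the potential of $e$. The other potentials at $v$ have a product of degree less than $n$ in $x_v$, so $\pi(\tilde\phi)=\pi(\phi^{(L)})$. Apply Proposition~\ref{prop:correct} with $n$ in place of $L$, with $F=p-\pi(\phi^{(L)})$ and with $f=0$. Then $\pi(\tilde\phi+\psi)=p$, and $\tilde\phi+\psi\to\phi$ in the $k$-norm. Neither $\phi_e^{(L)}$ nor $\psi_e$ contains the frequency $n$ in $x_v$. Therefore
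$$
(\tilde\phi+\psi)_e\,[\,2n^{k+1}\cos(nx)\,]_v=g .
$$

Suppose now that $v$ is a leaf. Let $G\in C^\infty(\T^{d-1})$ be given by the integral defining $\pi(\phi^{(L)})$, with the potential of $e$ replaced by $g(x_u)$. Since $p$ is free, there is a trigonometric polynomial $f_0$ with $\|p[f_0]_v-G\|_K\le2^{-L}$. Let $h=g-\phi^{(L)}_e[f_0]_v$, which has degree at most $L$. For $n>\max(L,\deg f_0)$ put
$$
f=f_0+2n^{K+1}\cos(nx),\qquad
\tilde\phi_e=\phi_e^{(L)}+n^{-K-1}h(x_u)\cos(nx_v),
$$
and let $\tilde\phi$ agree with $\phi^{(L)}$ on the other edges. Then $\tilde\phi_e[f]_v=g$, and consequently $\pi(\tilde\phi)[f]_v=G$.

As $n\to\infty$ with $L$ fixed, $\tilde\phi\to\phi^{(L)}$ in the $K$-norm. Also $p[f]_v\to p[f_0]_v$ in that norm, because $p$ is smooth. With $F=p-\pi(\tilde\phi)$, we may thus choose $n=n(L)$ so that
$$
\|\tilde\phi-\phi^{(L)}\|_K\le2^{-L},\qquad\|F[f]_v\|_K\le2^{1-L}.
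$$
Both $\|F\|_K$ and $\|F[f]_v\|_K$ are now rapidly decreasing in $L$. The large frequency $n$ occurs only in a leaf variable, so $\tilde\phi$ still has degree at most $L$ in the inner variables. Apply Proposition~\ref{prop:correct} with $w=v$. By (a) and (b), $\pi(\tilde\phi+\psi)=p$ and $\tilde\phi+\psi\to\phi$ in the $k$-norm. By (c), $(\tilde\phi+\psi)_e[f]_v\to g$ in the $k$-norm.
\end{proof}

\begin{rem}
One might expect the tree to be identified by the three-measurement argument of Hu and Schennach \cite{HS}, in the form stated in \cite[Section~2]{Deaner}. Suppose that the joint law of three leaves $u,v,w$ and their median $a$ were unique up to relabelling the hidden states. The data would then determine $\|P_{au}f\|_{L^2}$, and by \eqref{eq:contract} also $\overline T$. Theorem~\ref{th:free} shows that such uniqueness cannot follow from injectivity alone. The spectral argument diagonalizes the operator sending $\int p[f]_1(x_2,\cdot)\,dx_2$ to $p[f]_1(y,\cdot)$, for fixed $y$. For a free density on $\T^3$ this operator has a dense graph, and so it has no bounded extension.
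\end{rem}

\section{Identifying $T^*$ under additive noise}\label{sec:identify}

From now on the signal $X\in\T^d$ has density proportional to $\prod_{uv}\kappa_{uv}(x_u,x_v)$, with smooth positive potentials $\kappa$ on the edges of $T^*$. We observe
$$
X_i^e=X_i+\epsilon_i,
$$
where the $\epsilon_i\sim\nu_i$ are independent of each other and of $X$, and no Fourier coefficient of any $\nu_i$ vanishes. The noise edges then satisfy (C1). So $(X,X^e)$ is regular if the potentials $\kappa_{uv}$ are free.

We call $\nu$ \emph{ordinary smooth} if $|\hat\nu(n)|\ge c(1+|n|)^{-s}$ for some $c,s>0$. Examples are the wrapped Laplace laws, and the mixtures of a point mass with the uniform law. We say that the noise is \emph{smoothing} on a set $I$ of vertices if
\begin{equation}\label{eq:smoothing}
\liminf_{n\to\infty}\,n^s\eta(n)=0\ \text{ for all }s,\qquad\text{where }\ \eta(n)=\max_{i\in I}\sup_{|l|\ge n}|\hat\nu_i(l)|,
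\end{equation}
and $\eta=0$ for $I=\emptyset$. This holds if the $\nu_i$, $i\in I$, have smooth densities, as do the wrapped Gaussian, wrapped Cauchy and von Mises laws.

\subsection{The effect of smoothing noise}

\begin{prop}\label{prop:typical}
Let $B$ be a tree with $N\geq1$ edges, whose vertices carry laws $\nu_i$ with non-vanishing Fourier coefficients. Suppose that the noise is smoothing on the inner vertices of $B$. Then, for typical smooth potentials $\kappa$ on $B$, the function $p_\kappa=(\prod_e\kappa_e)*\bigotimes_i\nu_i$ is free.
\end{prop}

\begin{proof}
The map $\kappa\mapsto p_\kappa$ is continuous, so the preimage of each set $U(w,g,k)$ in \eqref{eq:U} is open. To prove that it is dense, it suffices as before to approximate in the $k$-norm a given $\kappa$ that consists of trigonometric polynomials. Write $g=\prod_{i\ne w}g_i(x_i)$, and choose trigonometric polynomials $h_i$ with $h_i*\nu_i=g_i$. Let $L\geq1$ bound the degrees of $\kappa$ and of the $h_i$. Let $n>NL$ and $\Lambda=2n$.

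We define a function $\chi_{i,e}(x_i)$ for each vertex $i$ and each incident edge $e$. Let $D$ be the degree of $i$.
\begin{itemize}
\item If $i\ne w$ is a leaf, take $h_i$.
\item If $i\ne w$ is inner, take the $D$ functions $\omega_{j,1}(\Lambda x)$ of Lemma~\ref{lem:freq}, and multiply the first by $h_i$.
\item If $i=w$, use that lemma with $D+1$ in place of $D$. Take the first $D$ functions $\omega_{j,1}(\Lambda x)$, and call the last one $f_1$.
\end{itemize}
Put $\delta=\Lambda^{-2k-1}$ and $\kappa'_e=\kappa_e+\delta\chi_{u,e}\chi_{v,e}$ for $e=uv$. Then $\|\kappa'-\kappa\|_k=O(1/n)$. Choose a trigonometric polynomial $f$ with $\int f(x+t)\,\nu_w(dt)=\delta^{-N}f_1(x)$. We have
$$
p_{\kappa'}[f]_w=Q*\bigotimes_{i\ne w}\nu_i,\qquad
Q=\delta^{-N}\int f_1(x_w)\prod_e\kappa_e'\;dx_w .
$$

Expand $Q$ according to the set $A$ of edges on which the new term is used. If $A$ misses an edge at $w$, the integral over $x_w$ vanishes. If $A$ contains the edges at $w$ but not all edges, then some inner vertex $i\neq w$ meets both $A$ and its complement. All frequencies of this term in $x_i$ then have absolute value at least $\Lambda-NL\ge n$. If $A$ contains all edges, the term is $\prod_{i\ne w}h_i(1+\xi_i)$. Here $\xi_i=0$ at the leaves, while at inner vertices the frequencies of $\xi_i(x_i)$ are non-zero multiples of $\Lambda$.

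Thus $Q=\prod_{i\neq w}h_i+R$, where each frequency vector of $R$ has a coordinate of absolute value at least $n$ at some inner vertex. Moreover $\|R\|_k\le Cn^s$, with $C$ and $s$ independent of $n$. It follows that
$$
\|p_{\kappa'}[f]_w-g\|_k\le Cn^s\eta(n).
$$
By \eqref{eq:smoothing}, this tends to zero along a subsequence.
\end{proof}

Taking for $B$ a single edge without noise, we see that a typical potential is free. Hence $(X,X^e)$ is regular for typical $\kappa$.

\subsection{The set of compatible trees}

\begin{thm}\label{th:main}
Let $O$ be the set of inner vertices of $T^*$ with ordinary smooth noise. Suppose that the noise is smoothing on the other inner vertices.
\begin{enumerate}
\item[(i)] Whenever $(X,X^e)$ is regular, every tree compatible with $X^e$ displays $\Pi_u$ for all $u\in O$.
\item[(ii)] For typical $\kappa$, a latent tree without nodes of degree two is compatible with $X^e$ if and only if it displays $\Pi_u$ for all $u\in O$.
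\item[(iii)] If $O=\emptyset$, then for typical $\kappa$ and every tree $S$ on $V$, the law of $X^e$ is that of a regular noisy tree model on $S$. Its signal and channels can be taken to have smooth positive densities.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $u\in O$ and $v\ne u$. The function $h=\E[\cos X_v^e\mid X_u=\cdot\,]$ is smooth. Since $\nu_u$ is ordinary smooth, $\hat g(n)=\hat h(n)/\hat\nu_u(-n)$ defines a smooth function $g$, and $\E[g(X_u^e)\mid X_u]=h(X_u)$. So (R$_u$) holds and Theorem~\ref{th:bridge} applies.

(ii) Necessity follows from (i). For a block $B$, let $p_B$ be the product of the potentials of $B$, convolved with $\nu_i$ in each variable $i\in V_B\setminus O$. Every vertex outside $O$ lies in a single block. Hence the vector
\begin{equation}\label{eq:mixed}
\big((X_u)_{u\in O},\ (X_i^e)_{i\notin O}\big)
\end{equation}
has density proportional to $\prod_Bp_B$. The inner vertices of $B$ are inner vertices of $T^*$ outside $O$. We may therefore apply Proposition~\ref{prop:typical}, with no noise at the vertices of $O$. For typical $\kappa$, all the $p_B$ are free.

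Let $T$ display $\Pi_u$ for all $u\in O$, and decompose it as in Lemma~\ref{lem:blocks}. If $|V_B|\ge3$, Theorem~\ref{th:free} gives positive free potentials on $T_B$ whose image is $p_B$. If $|V_B|=2$, then $T_B$ is an edge, to which we give the potential $p_B$. Together these potentials define a Markov process on the tree obtained from $T$ by deleting the leaves in $O$. Its marginal at the nodes $z_u$ and at the remaining leaves is the law of \eqref{eq:mixed}. For $u\in O$, define the variable at the leaf $u$ by adding independent noise with law $\nu_u$ to the variable at $z_u$. The result is a regular process on $T$ whose leaf vector has the law of $X^e$.

(iii) By Proposition~\ref{prop:typical} the density of $X^e$ is free. Apply Theorem~\ref{th:free} to $S^e$.
\end{proof}

In the language of Lemma~\ref{lem:blocks}, the data determine how the blocks are glued together, and typically nothing about the tree inside a block. The noise at the leaves of $T^*$ plays no role.

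\begin{cor}
In the setting of Theorem~\ref{th:main}, the tree $\overline{T^e}$ is identifiable for all $\kappa$ giving a regular model if and only if the inner vertices outside $O$ have degree two and no two of them are adjacent.
\end{cor}

\begin{proof}
The condition says that each block has at most three vertices. This is exactly when Lemma~\ref{lem:blocks} leaves a single choice for every $T_B$.
\end{proof}

\begin{cor}
Suppose that all variables have the same noise law $\nu$, with $|\hat\nu(n)|$ positive and non-increasing for $n\geq0$. If $\nu$ is ordinary smooth, then $[T^*]$ is identifiable whenever the model is regular. Otherwise, for a typical signal, every tree is compatible with the data.
\end{cor}

\begin{proof}
Here $\eta(n)=|\hat\nu(n)|$, so \eqref{eq:smoothing} holds exactly when $\nu$ is not ordinary smooth.
\end{proof}

The loss of the tree also occurs for explicit analytic signals.

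\begin{ex}\label{ex:explicit}
Let $T^*$ be any tree, and let all $\nu_i$ be wrapped Gaussian with arbitrary positive variances. Let $c_v$ be the inverse square root of the $v$th prime, and put
$$
\tau_v(x)=x+c_v\arctan(\sin x),\qquad
\kappa_{uv}(x_u,x_v)=\exp\cos\big(\tau_v(x_u)-\tau_u(x_v)\big).
$$
Each $\tau_v$ is a diffeomorphism of $\T$, and no Fourier coefficient of $\exp\cos x$ vanishes. So the potentials are free and the model is regular. We claim that the density $p$ of $X^e$ is free. By Theorem~\ref{th:free} it is then compatible with every tree.

First, let $H(x,(z_v)_{v\in I})$ be entire and $2\pi$-periodic in each variable. If $H$ vanishes for all real $x$ after the substitution $z_v=\tau_v(x)$, then $H=0$. Indeed, the derivative of $\arctan(\sin x)$ is meromorphic, with a simple pole of residue $1/(2\mathrm{i})$ at a point where $\sin x=\mathrm{i}$. Continuing $n$ times around this pole gives $H(x,(\tau_v(x)+n\pi c_v)_{v\in I})=0$. The numbers $1,c_1,\dots,c_d$ are rationally independent, so by Kronecker's theorem these points are dense in the real torus.

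Now fix $w$, and let a continuous linear functional $\lambda$ vanish on all $p[f]_w$. By the Hahn--Banach theorem it suffices to show that $\lambda=0$. Its convolution $H$ with the Gaussian noise is an entire function of $(x_i)_{i\ne w}$, and
$$
\int H\prod_{uv}\kappa_{uv}\prod_{i\ne w}dx_i=0\qquad\text{for all }x_w.
$$
Root $T^*$ at $w$ and compute this integral from the leaves upwards. At a vertex $u$ with parent $t$, we substitute $z_v=\tau_v(x_u)$ for the children $v$ of $u$. We then integrate over $x_u$ against $\exp\cos(z_u-\tau_t(x_u))$, where $z_u$ is a new variable. Both operations are injective, and the result is again entire and periodic. At the root only the substitution is made. Hence $H=0$, and so $\lambda=0$.
\end{ex}

\begin{cor}
There is no symmetric real function of bivariate distributions that, in every regular Markov process with a smooth positive density, is positive on edges and additive along paths.
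\end{cor}

\begin{proof}
Take a positive free density on $\T^4$, and let $d_{ij}$ be the values of the function on its bivariate marginals. Theorem~\ref{th:free} for the quartet tree $12|34$ gives $d_{12}+d_{34}<d_{13}+d_{24}$. The tree $13|24$ gives the opposite inequality.
\end{proof}

\section{Learning $T^*$}\label{sec:learn}

Suppose that the model of Section~\ref{sec:identify} is regular and that all inner vertices have ordinary smooth noise. We show that $[T^*]$ can be estimated without any knowledge of the potentials or of the noise. The estimator selects the tree whose bridge equations have the simplest solutions, in the spirit of Dembo and Peres \cite{DP}. We make no claim about its rate or its running time.

Let $Y^1,Y^2,\dots$ be independent copies of $X^e$. For continuous $g$, put
$$
r_n(g;u,v,w)=\sum_{l\in\Z}2^{-|l|}\,\Big|\frac1n\sum_{t=1}^n\big(\cos Y_v^t-g(Y_u^t)\big)\exp(\mathrm{i}lY_w^t)\Big|.
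$$
For a tree $S$ on $V$, let $c_n(S)$ be the least integer $K\geq1$ with the following property, or $\infty$ if there is none. For each inner vertex $u$ of $S$ and each $v\ne u$, there is a function $g$, with supremum norm and Lipschitz constant at most $K$, such that for all $w\ne u,v$,
$$
\begin{cases}
r_n(g;u,v,w)\le n^{-1/5}&\text{if $u$ separates $v$ from $w$ in $S$,}\\
r_n(g;u,v,w)\ge1/K&\text{otherwise.}
\end{cases}
$$

\begin{prop}
Almost surely, for all large $n$, every minimizer of $c_n$ belongs to $[T^*]$.
\end{prop}

\begin{proof}
Let $r$ be the population version of $r_n$. It vanishes if and only if \eqref{eq:bridge} holds with $f=\cos$. Almost surely the empirical measures converge weakly. On this event, $r_n(g_n;u,v,w)\to r(g;u,v,w)$ along any subsequence on which $g_n\to g$ uniformly.

For $S=T^*$, use the smooth functions $g$ from the proof of Theorem~\ref{th:main}(i). By Lemma~\ref{lem:median}, $r=0$ exactly when $u$ separates $v$ from $w$. In that case Minkowski's inequality gives $\E r_n^4=O(n^{-2})$. By the Borel--Cantelli lemma, $r_n\le n^{-1/5}$ eventually. Hence $\limsup_nc_n(T^*)<\infty$ almost surely.

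Conversely, suppose that $c_n(S)$ is bounded along a subsequence. By the Arzel\`a--Ascoli theorem, the corresponding functions $g$ converge uniformly along a further subsequence. Their limits show that $X^e$ certifies the partition associated with each inner vertex of $S$. By Proposition~\ref{prop:certify}, $\overline{T^e}$ displays all these partitions. Lemma~\ref{lem:blocks}, applied to $S$, gives $\overline{T^e}=\overline{S^e}$. Thus $c_n(S)\to\infty$ for each of the finitely many $S\notin[T^*]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACHKSZ} A.~Anandkumar, K.~Chaudhuri, D.~Hsu, S.~M. Kakade, L.~Song, and T.~Zhang. Spectral methods for learning multivariate latent tree structure. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{CGZ} M.~Casanellas, M.~Garrote-L\'opez, and P.~Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472, 2021.

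\bibitem{Chang} J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.}, 137:51--73, 1996.

\bibitem{CL} C.~Chow and C.~Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14:462--467, 1968.

\bibitem{Deaner} B.~Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815.

\bibitem{DP} A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 22:106--117, 1994.

\bibitem{Fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem{GLL} \'E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}, 50:303--323, 2022.

\bibitem{HS} Y.~Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216, 2008.

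\bibitem{KBSC} A.~Katiyar, S.~Basu, V.~Shah, and C.~Caramanis. Recoverability landscape of tree structured Markov random fields under symmetric noise. arXiv:2102.08554.

\bibitem{KHC} A.~Katiyar, J.~Hoffmann, and C.~Caramanis. Robust estimation of tree structured Gaussian graphical models. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{KSC} A.~Katiyar, V.~Shah, and C.~Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601.

\bibitem{MT} J.~Melleray and T.~Tsankov. Generic representations of abelian groups and extreme amenability. \emph{Israel J. Math.}, 198:129--167, 2013.

\bibitem{MGT} W.~Miao, Z.~Geng, and E.~J. Tchetgen~Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

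\bibitem{NKS} K.~E. Nikolakakis, D.~S. Kalogerias, and A.~D. Sarwate. Optimal rates for learning hidden tree structures. arXiv:1909.09596.

\bibitem{SLPX} L.~Song, H.~Liu, A.~Parikh, and E.~Xing. Nonparametric latent tree graphical models: inference, estimation, and structure learning. arXiv:1401.3940.

\bibitem{YZLM} N.~Ying, P.~Zhang, S.~Luo, and W.~Miao. A generalized tetrad constraint for testing conditional independence given a latent variable. arXiv:2504.14173.

\bibitem{Zahin} A.~Zahin, R.~Anguluri, L.~Sankar, O.~Kosut, and G.~Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690.

\end{thebibliography}

\end{document}
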